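# It Can Get Worse, and by This Much: The Price of Pooling Truthful Rewards in Two-Dimensional Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Madhushani and Leonard argued that shared rewards can hurt UCB agents, citing a regret upper bound of $O(K\log T+K\log K)$ for $K$ agents and horizon $T$. We prove that a logarithmic cost in the number of agents is unavoidable in two-dimensional Gaussian linear bandits. Neighbors may choose adversarially what to sample and when to stay silent, but they commit before a reward is drawn and never falsify it.

First, let the options form an interval, and consider all randomized rules that act only on the time, the pooled Gram matrix and the pooled reward vector. With $d$ neighbors, their minimax regret is $\Theta(\min\{T,\sqrt{T\log(d+2)}\})$. An agent that discards every message attains $\Theta(\sqrt T)$.

Second, we give a network and an instance with a segment of optimal options and a small gap $\Delta$. For large $K$ and $T$, sharing only rewards of optimal options forces group regret $\Omega(K\min\{T\Delta,\Delta^{-1}\log K\})$ on linear UCB and Thompson sampling, whatever their confidence radii.

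## 1 Introduction

The simplest way to make a bandit algorithm cooperative is to add the rewards reported by neighbors to its running sums. Madhushani and Leonard [11] call this a natural extension. They argue that it can backfire for Upper Confidence Bound (UCB) algorithms, and that an adversary could exploit this by sharing only information about the optimal option. Their evidence is a simulation and two upper bounds on group regret: $O(K\log T)$ without communication, and $O(K\log T+K\log K)$ with it. Two upper bounds do not establish a separation, so a question remains.

*Can true rewards force an extra $\log K$ in the regret, however the sampling rule is designed?*

With finitely many unrelated options, a standard argument shows that they cannot (Remark 2). We prove that they can when the options form an interval and the expected reward is $b+ax$. For this problem we determine the price up to universal constants.

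Here is the mechanism. Some neighbors report a batch of rewards at a point $x$. They compare it with an unreported batch to guess whether it was lucky. They then move slightly left or right and report a batch four times as large. Each move tilts the fitted line in a direction of their choice, and $d$ neighbors can make about $\log d$ moves.

A bias alone does not defeat every rule. A rule could subtract a known bias. It could also store earlier observations in the Gram matrix through its own choices, and so recover the later, unbiased data. Our neighbors therefore randomize the total tilt, and they erase the learner's traces from the Gram matrix. The pooled statistics then have similar laws under slopes of opposite sign.

**Related work** The biasing mechanism goes back to an example of Lai and Wei [7], in which adaptive covariates make the least-squares slope inconsistent. Lower bounds for adaptive regression and self-normalized martingales appear in [4, 5, 8]. These concern estimation error relative to the design. Our lower bound concerns the regret of an agent that also collects its own data. Our upper bounds use the inequality of [1], and one uses a threshold in the style of MOSS [2].

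In cooperative bandits, the paper [6] proves that natural extensions can gain almost nothing from a star network. The paper [10] studies policies that depend only on pooled data, and shows numerically that extra communication rounds can increase regret. The paper [12] proves lower bounds when some agents may lie. We know of no earlier result in which truthful messages raise the minimax regret of all rules based on pooled least-squares statistics.

**Key contributions** For Gaussian rewards and adaptive but truthful neighbors:

- We show that, on an interval of options, the minimax regret of rules based on pooled statistics is $\Theta(\min\{T,\sqrt{T\log(d+2)}\})$.
- We give matching bounds for each sufficiently small slope $\pm\Delta$. The regret is of order $\min\{T\Delta,\Delta^{-1}\log(1+(d+1)T\Delta^2)\}$.
- We construct an instance with tied optimal options on which sharing only their rewards produces the $K\log K$ term, for linear UCB and Thompson sampling with any radii.

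## 2 Mathematical Formulation

There are $K$ agents on an undirected graph, an option set $\mathcal A\subset\mathbb R^2$, and an unknown parameter $\theta=(b,a)$. In each round all agents choose options simultaneously.

**Assumption 1** *Choosing $\varphi\in\mathcal A$ yields the reward $\varphi^\top\theta$ plus standard Gaussian noise. The noises of a round are independent of each other and of everything determined before they are drawn.*

Fix an agent $k$, called the *learner*, with $d$ neighbors, and put $D=d+1$. Its pooled statistics after round $t$ are

$$V_t=\sum\varphi\varphi^\top,\qquad S_t=\sum\varphi y .$$

The sums run over all option–reward pairs $(\varphi,y)$ that the learner has sampled or received.

**Definition 1 (Natural Extension)** *A natural extension chooses the option for round $t+1$ as a measurable function of $(t,V_t,S_t,U)$, where $U$ is a private random seed.*

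**Remark 1** *For unrelated options, represented by basis vectors, $V_t$ and $S_t$ list the observation counts and reward sums used in [11]. Definition 1 covers greedy and $\varepsilon$-greedy rules, and the usual forms of linear UCB and Thompson sampling. It excludes rules with additional memory, such as a separate record of the learner's own samples.*

**Definition 2 (Truthful Neighbors)** *In each round, each neighbor chooses an option and decides whether to transmit. These decisions may depend on all earlier options and rewards in the network and on shared randomness. They are made before the rewards of the round are drawn. A transmitting neighbor reports its option and reward exactly.*

**Definition 3 (Linear UCB and Thompson Sampling)** *Let $\bar V_t=\mathrm{Id}+V_t$ and $\hat\theta_t=\bar V_t^{-1}S_t$. Let the radius $\beta_t\ge0$ be any function of the learner's history. Linear UCB chooses a maximizer of*

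$$\varphi^\top\hat\theta_t+\beta_t\sqrt{\varphi^\top\bar V_t^{-1}\varphi}.$$

*Thompson sampling chooses a maximizer of $\varphi^\top\tilde\theta_t$, for a fresh draw $\tilde\theta_t\sim N(\hat\theta_t,\beta_t^2\bar V_t^{-1})$.*

## 3 Theoretical Results

Let $R^k(T)=\sum_{t\le T}\max_{\varphi\in\mathcal A}(\varphi-\varphi^k_t)^\top\theta$ be the regret of agent $k$, where $\varphi_t^k$ is its option in round $t$. The group regret is $R(T)=\sum_kR^k(T)$. The letters $c,C$ denote positive universal constants. Define

$$\Delta_0=10^{-5},\qquad \mathcal I=\{(1,x):-1\le x\le1\},\qquad \Theta_\Delta=\{(b,a):|b|\le1,\ |a|=\Delta\}.$$

**Theorem 1 (Price of Pooling)** *Let $\mathcal A=\mathcal I$, $T\ge1$ and $d\ge0$, and put*

$$\rho=\min\left\{T\Delta,\ \frac{\log(1+(d+1)T\Delta^2)}{\Delta}\right\}.$$

1. *For every $\Delta\in(0,\Delta_0]$ and every natural extension, there are $\theta\in\Theta_\Delta$ and truthful neighbors such that $\mathbb E(R^k(T))\ge c\rho$.*
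2. *There is a natural extension, depending only on $T$ and $d$, such that $\mathbb E(R^k(T))\le300\rho$ for all $\Delta\in(0,1]$, all $\theta\in\Theta_\Delta$ and all truthful neighbors.*

Appendix A contains the proof. In part 1 the rule may know $T$, $d$, $\Delta$ and the strategy of the neighbors. The active strategy that we construct uses neither $b$, nor the sign of $a$, nor the rule.

**Corollary 1 (Minimax Regret)** *For $\mathcal A=\mathcal I$, the minimax regret of natural extensions, over $\theta\in[-1,1]^2$ and truthful neighbors, is*

$$\Theta\left(\min\left\{T,\sqrt{T\log(d+2)}\right\}\right).$$

*For a learner that discards all messages it is $\Theta(\sqrt T)$.*

**Proof of Corollary 1** Put $\Delta_*=\sqrt{\log(2D)/T}$. Always $\rho\le T$. If $\Delta\le\Delta_*$, then $\rho\le T\Delta_*$. If $\Delta>\Delta_*$, the inequality $\log(1+Du)\le\log D+\sqrt u$ gives $\rho\le T\Delta_*+\sqrt T$.

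For the lower bound take $\Delta=\Delta_0\min\{1,\Delta_*\}$. Since $(1+D\log 2D)^2\ge2D$, concavity gives $\log(1+Du)\ge u/2$ for $0\le u\le\log2D$. Hence $\rho\ge T\Delta/2$.

The last statement is the case $d=0$, for which the lower-bound proof applies to every algorithm. ∎

The neighbors in Theorem 1 also sample suboptimal options. Against the standard algorithms they do not need to.

**Theorem 2 (Sharing Only Optimal Options)** *Let $\mathcal A=\mathcal I\cup\{(0,4)\}$ and $\theta=(\Delta,0)$, with $0<\Delta\le\Delta_0$. Thus every option in $\mathcal I$ is optimal, and $(0,4)$ has gap $\Delta$. Let $\lfloor K/2\rfloor$ pairwise nonadjacent agents be learners. Let the others, called senders, be adjacent to every agent and sample only optimal options. There is a universal $K_0$ such that, for $K,T\ge K_0$:*

1. *The senders have a truthful strategy under which learners using linear UCB or Thompson sampling, with any radii, incur*
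$$\mathbb E(R(T))\ge cK\min\left\{T\Delta,\frac{\log K}{\Delta}\right\}.$$
2. *Suppose the learners use linear UCB with the standard radius $\beta_t=1+\sqrt{\log\det\bar V_t+2\log T}$. Then $\mathbb E(R(T))\le CK\Delta^{-1}\log T$ without communication, and $\mathbb E(R(T))\le CK\Delta^{-1}(\log T+\log K)$ under every truthful strategy.*

Appendix B contains the proof. For example, fix $\Delta$ and take $T=\lceil\Delta^{-2}\log K\rceil$. Standard linear UCB has group regret $O(K\log\log K)$ without communication. It has group regret $\Theta(K\log K)$ when the senders share rewards of optimal options, and no other radius improves that order.

**Remark 2 (Unrelated Options)** *The UCB rule of [11] needs no $\log K$ term, even against arbitrary truthful neighbors. This follows from a standard argument [9, Chapter 8], which we recall in the notation of [11].*

*The successive rewards that an agent observes from each option are i.i.d. After one initial pull, a suboptimal option $i$ is chosen only if $Q_{i^*}^k(t)\le\mu_{i^*}-\Delta_i/2$ or $Q_i^k(t)>\mu_i+\Delta_i/2$. A union bound over the observation count bounds the probability of the first event by*

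$$t^{-(\xi+1)}\sum_{n\ge1}e^{-n\Delta_i^2/(8\sigma_{i^*}^2)}\le 8\sigma_{i^*}^2\Delta_i^{-2}t^{-(\xi+1)}.$$

*Each pull caused by the second event has a different count $n=N_i^k(t)$. For $n>32(\xi+1)\sigma_i^2\Delta_i^{-2}\log T$, it requires an estimation error above $\Delta_i/4$, which has probability at most $e^{-n\Delta_i^2/(32\sigma_i^2)}$. Summing, for $\xi>1$,*

$$\mathbb E(n_i^k(T))\le1+\frac{32\sigma_i^2((\xi+1)\log T+1)+16\sigma_{i^*}^2}{\Delta_i^2}.$$

## 4 Discussion and Conclusion

The logarithmic cost proposed in [11] can be removed in its original model. For two-dimensional linear rewards and adversarial truthful neighbors, it is necessary and has the right order. It also persists at long horizons: for every $T\ge\log(d+2)$, pooling multiplies the minimax regret on the interval by a factor of order $\sqrt{\log(d+2)}$.

Two lessons follow. Verifying that reported rewards are genuine does not protect a learner, because the choice of where to sample can depend on unreported data. A better function of the pooled statistics does not protect it either. It must retain something else, and a separate record of its own samples is enough to restore the $\sqrt T$ rate.

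Our constants, especially $K_0$, are far from practical values, and we report no simulations. We leave open the tight rate in higher dimension, and whether neighbors that themselves run UCB can cause the same loss.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[3] S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In *COLT*, 2013.

[4] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. *arXiv:2605.01628*, 2026.

[5] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. *arXiv:2107.02266*, 2021.

[6] R. K. Kolla, K. Jagannathan, and A. Gopalan. Collaborative learning of stochastic bandits over a social network. *IEEE/ACM Transactions on Networking*, 26(4):1782–1795, 2018.

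[7] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1):154–166, 1982.

[8] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *COLT*, 2023.

[9] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[10] S. Liu, C. Chen, and Z. Zhang. Regret vs. communication: Distributed stochastic multi-armed bandits and beyond. *arXiv:1504.03509*, 2015.

[11] U. Madhushani and N. E. Leonard. It doesn't get better and here's why: A fundamental drawback in natural extensions of UCB to multi-agent bandits. In *I Can't Believe It's Not Better Workshop, NeurIPS*, 2020.

[12] A. Mitra, A. Adibi, G. J. Pappas, and H. Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. *arXiv:2206.02834*, 2022.

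## A Proof of Theorem 1

We identify the option $(1,x)$ with $x$, and write $x_t$ for the learner's option in round $t$. Total variation distance is denoted by TV. For a pair $(V,S)$ with $V_{11}>0$, define

$$n=V_{11},\quad \bar x=V_{12}/n,\quad w=(-\bar x,1)^\top,\quad I=w^\top Vw,\quad J=w^\top S,\quad \bar y=S_1/n.$$

The pair $(V,S)$ and the triple $(V,J,\bar y)$ determine each other. With $e_1=(1,0)^\top$ we have $e_1^\top Vw=0$. Hence, for every real $p$,

$$(-p,1)V(-p,1)^\top=I+n(\bar x-p)^2. \tag{1}$$

Writing $Z=S-V\theta$ for the accumulated noise, we also have

$$J=aI+w^\top Z,\qquad \bar y=b+a\bar x+Z_1/n. \tag{2}$$

The lower bound uses two disjoint groups of neighbors. All other neighbors stay silent.

**The tilting group.** Fix integers $L,M\ge1$, and put $m_j=4^jM$. This group has $2\cdot4^L$ members. It draws $\tau$ uniformly from $\{1,\dots,L\}$, sets $p_1=0$, and runs $L$ stages of $M$ rounds each.

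In stage $j$, a set of $4^j$ members samples $p_j$ and transmits. Another $4^j$ members sample $p_j$ silently. Let $g_j$ be the transmitted reward sum minus the silent reward sum, divided by $\sqrt{2m_j}$. The group sets

$$s_j=\begin{cases}\operatorname{sign}(g_j),&j\le\tau,\\-\operatorname{sign}(g_j),&j>\tau,\end{cases}\qquad p_{j+1}=p_j-s_j2^{-j}.$$

Idle members sample $0$ silently, as do all members after round $LM$. Every $p_j$ lies in $(-1,1)$, and the strategy is truthful.

Let $\epsilon_j$ and $\epsilon_j'$ be the transmitted and silent noise sums of stage $j$, divided by $\sqrt{m_j}$. These are i.i.d. standard Gaussians, and $g_j=(\epsilon_j-\epsilon_j')/\sqrt2$. Put

$$h_j=\frac{\epsilon_j+\epsilon_j'}{\sqrt2},\qquad p_*=p_{L+1},\qquad u_j=1+s_j\sum_{i=j+1}^Ls_i2^{j-i},\qquad\kappa=\sqrt{2/\pi}.$$

**Lemma 1 (Tilting)** *The variables $\tau,s_j,|g_j|,h_j$, for $1\le j\le L$, are mutually independent, and the $s_j$ are uniform signs. Their joint law does not depend on $\theta$. Moreover,*

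$$\sqrt{m_j}\,(p_j-p_*)=\sqrt M\,s_ju_j,\qquad 0<u_j<2,\qquad\mathbb E(u_j^2)\le4/3. \tag{3}$$

*The variables $Y_j=u_j|g_j|-\kappa$, taken in decreasing order of $j$, are martingale differences with $\mathbb E(Y_j^2)\le4/3$.*

**Proof of Lemma 1** The $g_j$ and $h_j$ are independent standard Gaussians, and the sign of $g_j$ is independent of $|g_j|$. Given $\tau$, the $s_j$ are these signs with a fixed subset reversed. This proves the independence claims.

The identity in (3) follows from $p_j-p_*=\sum_{i\ge j}s_i2^{-i}$. The two bounds follow from $\sum_{i\ge1}2^{-i}=1$ and $\sum_{i\ge1}4^{-i}=1/3$. Given $(s_i,|g_i|)_{i>j}$, the variables $u_j$ and $|g_j|$ are independent, with means $1$ and $\kappa$. So $Y_j$ has conditional mean zero, and $\mathbb E(Y_j^2)\le\mathbb E(u_j^2)$. ∎

**The masking group.** This group has 96 members, all of whom always transmit. Write $\psi(x)=(x,x^2)$.

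In one round, the group can make the sum of $\psi$ over its options equal any point of $(0,30)+[-24,24]^2$. To see this, let 48 members choose $p+q$ and 48 choose $p-q$. The sum is $96(p,p^2+q^2)$. The required values have $|p|\le1/4$ and $1/16\le p^2+q^2\le9/16$. Thus a suitable $q\in[0,3/4]$ exists, and $|p\pm q|\le1$.

Let $\omega_1,\omega_2,\dots$ be independent and uniform on $[0,20]^2$, and set $\omega_0=0$ and $x_0=0$. In round $t$ the group produces the sum

$$(0,30)+\omega_t-\omega_{t-1}-\psi(x_{t-1}). \tag{4}$$

Let $(V'_t,S'_t)$ be the contribution of the learner and the masking group to $(V_t,S_t)$. Let $\mathcal P$ consist of $\tau$ and all noise variables of the tilting group.

**Lemma 2 (Masking)** *Fix $t\ge1$, $\theta$ and a natural extension. The law of $(U,\mathcal P,V'_t,S'_t)$ is within TV distance $1/10$ of the law of $(U,\mathcal P,\tilde V,\tilde V\theta+\tilde Z)$. Here $(\tilde V,\tilde Z)$ is independent of $(U,\mathcal P)$, and*

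$$\tilde V=\begin{pmatrix}97t&\omega^{(1)}\\ \omega^{(1)}&30t+\omega^{(2)}\end{pmatrix},\qquad\omega\sim\mathrm{Unif}([0,20]^2),\qquad\tilde Z\mid\omega\sim N(0,\tilde V).$$

**Proof of Lemma 2** For the analysis only, modify round $t$ by using $\omega_t-\psi(x_t)$ in place of $\omega_t$ in (4). The target remains attainable.

Condition on $U$, $\mathcal P$ and the first $t-1$ rounds, which together determine $x_t$. The laws of $\omega_t$ and $\omega_t-\psi(x_t)$ then differ in TV by at most $(|x_t|+x_t^2)/20\le1/10$. So the modification changes the law of $(U,\mathcal P,V'_t,S'_t)$ by at most $1/10$.

In the modified process the sums telescope, and $V'_t=\tilde V$ with $\omega=\omega_t$. Let $\mathcal F_0$ be generated by $U,\mathcal P,\omega_1,\dots,\omega_t$. List the $97t$ samples of the learner and the masking group in time order, with options $\varphi_l$ and noises $\eta_l$. Each $\varphi_l$ is determined by $\mathcal F_0$ and the earlier noises. Each $\eta_l$ is a standard Gaussian independent of these.

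As in Lévy's characterization of Brownian motion, for every $z\in\mathbb R^2$ the products

$$\prod_{l\le m}\exp\left(\mathrm i\,z^\top\varphi_l\,\eta_l+\tfrac12(z^\top\varphi_l)^2\right),\qquad 0\le m\le97t,$$

form a bounded martingale starting at 1. The final matrix $\tilde V$ is $\mathcal F_0$-measurable, so

$$\mathbb E\left(e^{\mathrm iz^\top(S'_t-\tilde V\theta)}\mid\mathcal F_0\right)=e^{-z^\top\tilde Vz/2}.$$

This identifies the conditional law and gives the stated independence. ∎

**Lemma 3 (Hiding the Slope)** *Suppose $\Delta\sqrt M\le\Delta_0$ and $LM\le t\le2LM$. Let $P_\pm$ be the law of $(U,V_t,S_t)$ when both groups act, $a=\pm\Delta$, and $b$ is uniform on $[-1,1]$. Then $\mathrm{TV}(P_+,P_-)\le3/5$.*

**Proof of Lemma 3** We pass to the law given by Lemma 2, at a total cost of $0.2$ for the two hypotheses. The seed $U$ is now independent of the statistics and can be dropped. The pooled matrix $V$ is a function of $(s,\omega)$, and the law of $(V,Z)$ does not depend on $\theta$.

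*Step 1: the design.* For $|p|\le1$,

$$25t\le30t-\frac{400}{97t}\le(-p,1)\tilde V(-p,1)^\top\le127t+60\le187t.$$

By (3), the tilting group contributes at most $4LM$ to the left side of (1) at $p=p_*$. Since $n\ge4^LM$, we obtain

$$I\le400LM,\qquad|\bar x-p_*|\le20\sqrt L\,2^{-L}. \tag{5}$$

*Step 2: the intercept.* By (2), $b$ is independent of $(V,J,Z)$, and $\bar y$ is a shift of $b$. Hence the laws of $(V,J,\bar y)$ and $(V,J,b)$ differ in TV by at most

$$\tfrac12\mathbb E|a\bar x+Z_1/n|\le\tfrac12(\Delta+n^{-1/2}).$$

Here we used that $n$ is deterministic and $\mathbb E(Z_1^2)=n$. Since $n>100$, at a further total cost of $\Delta+0.1$ it remains to compare the two laws of $(V,J)$.

*Step 3: a Gaussian mixture.* Using $\epsilon_j=(g_j+h_j)/\sqrt2$, write (2) as $J=aI+H(\tau)+G$, where

$$H(i)=\frac1{\sqrt2}\Big(\sum_{j\le i}-\sum_{j>i}\Big)s_j\sqrt{m_j}\,(p_j-\bar x)|g_j|,$$

$$G=w^\top\tilde Z+\frac1{\sqrt2}\sum_j\sqrt{m_j}\,(p_j-\bar x)h_j.$$

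Condition on $\mathcal H=(s,|g|,\omega)$. By Lemma 1, $\tau$ is still uniform. The variable $G$ is centered Gaussian and independent of $\tau$, with a variance $v\ge w^\top\tilde Vw\ge25LM$ that does not depend on $\theta$. The conditional law of $J$ is therefore

$$\frac1L\sum_{i=1}^LN\big(aI+H(i),v\big).$$

*Step 4: shifting the switch time.* Define the $\mathcal H$-measurable integer

$$r=\left\lfloor\frac{2\Delta I}{\kappa\sqrt{2M}}\right\rfloor.$$

By (5) and $\kappa\sqrt2>1$, we have $r\le800\Delta\sqrt M\,L\le L/100$.

Pair component $i$ under $a=\Delta$ with component $i+r$, taken cyclically, under $a=-\Delta$. The pairs that wrap around have total weight at most $0.01$. For the others, (3) gives

$$H(i+r)-H(i)=\sqrt{2M}\sum_{j=i+1}^{i+r}\big(u_j+s_j2^j(p_*-\bar x)\big)|g_j|.$$

Put $q_i=\min\{\lfloor L/100\rfloor,L-i\}$. By (5) and the choice of $r$, the paired means differ by at most $\sqrt{2M}\,(1+A_i+B_i)$, where

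$$A_i=\max_{0\le q\le q_i}\Big|\sum_{j=i+1}^{i+q}Y_j\Big|,\qquad B_i=20\sqrt L\sum_{j=i+1}^{i+q_i}2^{j-L}|g_j|.$$

Each sum in $A_i$ is the full sum minus a partial sum taken from the right end. Lemma 1 and Doob's $L^2$ inequality give

$$\mathbb E(A_i)\le3\sqrt{4q_i/3}\le0.4\sqrt L.$$

Each $j$ occurs in $B_i$ for at most $L/100$ values of $i$, and $\sum_j2^{j-L}\le2$. Hence $L^{-1}\sum_i\mathbb E(B_i)\le0.4\sqrt L$.

Two Gaussians of variance $v$ whose means differ by $\delta$ have TV distance at most $|\delta|/\sqrt{2\pi v}$. Averaging over $\mathcal H$, the two laws of $(V,J)$ differ by at most

$$0.01+\frac{\sqrt{2M}\,(1+0.8\sqrt L)}{\sqrt{50\pi LM}}\le0.22.$$

The total is at most $0.2+(\Delta+0.1)+0.22<3/5$. ∎

The last lemma is a published result.

**Lemma 4 ([1, Theorem 1])** *Let $\varphi_l\in\mathbb R^2$ be predictable and let $\eta_l$ be conditionally standard Gaussian. Fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all partial sums $V=\sum\varphi_l\varphi_l^\top$ and $Z=\sum\varphi_l\eta_l$ satisfy*

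$$Z^\top(\lambda\,\mathrm{Id}+V)^{-1}Z\le\log\frac{\det(\lambda\,\mathrm{Id}+V)}{\lambda^2}+2\log\frac1\delta.$$

By Definition 2, Lemma 4 applies to the samples pooled by the learner.

**Proof of Theorem 1, part 1** Put $u=T\Delta^2$. Since

$$\Delta\rho\le\log(1+u)+\min\{u,\log D\},$$

it suffices to force each of the two terms, up to a constant.

The first term comes from a standard two-point argument, as in [3]. Let all neighbors be silent. Take $\theta=(0,\Delta)$ and $\theta'=(2\Delta,-\Delta)$, and let $R^*$ be the larger of the two expected regrets. The Kullback–Leibler divergence between the laws of the learner's history is

$$2\Delta^2\sum_t\mathbb E_\theta(1-x_t)^2\le4\Delta R^*.$$

The regret is at least $T\Delta$ under $\theta$ if $\sum_tx_t\le0$, and at least $T\Delta$ under $\theta'$ otherwise. The Bretagnolle–Huber inequality, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ [9, Theorem 14.2], gives $4\Delta R^*e^{4\Delta R^*}\ge u$. Since $ye^y\le e^{2y}-1$ for $y\ge0$,

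$$R^*\ge\frac{\log(1+u)}{8\Delta}.$$

If $d<104$ or $T=1$, then $\min\{u,\log D\}\le C\log(1+u)$ and we are done. Otherwise put

$$L_*=\left\lfloor\log_4\frac{d-96}2\right\rfloor,\qquad M_*=\left\lfloor\frac{\Delta_0^2}{\Delta^2}\right\rfloor,$$

$$L=\min\{L_*,\lfloor T/2\rfloor\},\qquad M=\min\{M_*,\lfloor T/(2L)\rfloor\}. \tag{6}$$

These are positive integers, and both groups fit among the $d$ neighbors. Also $2LM\le T$ and $\Delta\sqrt M\le\Delta_0$, and

$$LM\ge\min\{L_*M_*,T/4\}\ge c\min\{\Delta^{-2}\log D,\ T\}. \tag{7}$$

Draw $b$ uniformly from $[-1,1]$ and $a$ uniformly from $\{\pm\Delta\}$. The option $x_{t+1}\in[-1,1]$ is a function of $(t,V_t,S_t,U)$. By Lemma 3, for $LM\le t<2LM$ the expected regret in round $t+1$ is

$$\frac\Delta2\big(\mathbb E_+(1-x_{t+1})+\mathbb E_-(1+x_{t+1})\big)\ge\Delta\big(1-\mathrm{TV}(P_+,P_-)\big)\ge\frac{2\Delta}5.$$

So some $\theta\in\Theta_\Delta$ has expected regret at least $2LM\Delta/5$. By (7), this forces the second term. ∎

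**Proof of Theorem 1, part 2** The rule chooses $x_1=1$. Afterwards it *exploits*, by choosing $\operatorname{sign}(J)$, if

$$I>0\quad\text{and}\quad J^2>20I\log(1+DT/I).$$

Otherwise it *explores*, by choosing an endpoint of $[-1,1]$ farthest from $\bar x$.

The regret never exceeds $2T\Delta$. If $T\Delta^2\le12$, this is at most $10\rho$. So assume $T\Delta^2>12$, and put $\ell=\log(1+DT\Delta^2)>2$.

For each $j\ge0$, apply Lemma 4 with $\lambda_j=12\cdot2^{-j}/\Delta^2$ and $\delta_j=\lambda_j/(DT)$. The total failure probability is at most $24/(T\Delta^2)$, which contributes at most $48/\Delta$ to the regret. We work on the complementary event.

Let $W=J-aI=w^\top Z$. We have $|w|^2\le2$ and $\operatorname{tr}V\le2DT$. The Cauchy–Schwarz inequality gives, at all times and for all $j$,

$$W^2\le4(I+2\lambda_j)\log(1+DT/\lambda_j).$$

If $0<I\le\lambda_0$, choose $j$ with $I\le\lambda_j<2I$ to get $W^2\le20I\log(1+DT/I)$. If $I>\lambda_0$, choose $j=0$ and use $\log(I/\lambda_0)\le I/\lambda_0$ to get

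$$W^2\le12I\log(1+DT/\lambda_0)\le12I\log(1+DT/I)+\Delta^2I^2. \tag{8}$$

If $J$ and $a$ have opposite signs, then $W^2\ge J^2+\Delta^2I^2$. In both cases the exploitation test then fails. Hence exploitation incurs no regret.

If $I\ge64\ell/\Delta^2$, the first inequality in (8) gives

$$|J|\ge\Delta I-\sqrt{12I\ell}\ge(8-\sqrt{12})\sqrt{I\ell}>\sqrt{20I\ell},$$

so the rule exploits. Adding a sample at $x$ increases $I$ by $\frac n{n+1}(x-\bar x)^2$. Thus $I$ never decreases, and each exploration increases it by at least $1/2$. Counting round 1, at most $2+128\ell/\Delta^2$ rounds incur regret. Therefore

$$\mathbb E(R^k(T))\le4\Delta+\frac{256\ell+48}\Delta\le\frac{300\ell}\Delta.\qquad∎$$

## B Proof of Theorem 2

**Proof of Theorem 2, part 1** The senders act as the tilting group, with $\tau=L$ fixed, and transmit to every learner. Lemma 1 still holds. No masking group is needed.

Choose $L$ and $M$ by (6), now with $L_*=\lfloor\log_4(K/4)\rfloor$. Then (7) holds with $K$ in place of $D$. Take $K_0$ large enough that $\sqrt L\ge432$.

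Fix a learner and a time $LM\le t<2LM$. Define $n,\bar x,w,I,J,\bar y$ as in Appendix A, but from the pair $(\bar V_t,S_t)$. Keep $Z=S_t-V_t\theta$. Since $e_1$ and $w$ are $\bar V_t$-orthogonal, $\bar V_t^{-1}=e_1e_1^\top/n+ww^\top/I$. Hence

$$\varphi^\top\hat\theta_t=\varphi_1\bar y+(w^\top\varphi)\frac JI,\qquad\varphi^\top\bar V_t^{-1}\varphi=\frac{\varphi_1^2}n+\frac{(w^\top\varphi)^2}I. \tag{9}$$

Put $n_0=\sum_jm_j$, so that $n\ge n_0\ge4LM$. By (1) and (3),

$$I+n(\bar x-p_*)^2\le2+16t+4LM\le38LM. \tag{10}$$

Split $Z=Z^{\rm sent}+Z^{\rm own}$ according to who drew the sample, and let $w_*=(-p_*,1)^\top$. Since $\theta=\Delta e_1$ and $S_t=\bar V_t\theta-\theta+Z$,

$$J=\Delta\bar x+w_*^\top Z^{\rm sent}+w_*^\top Z^{\rm own}+(p_*-\bar x)Z_1,\qquad\bar y\le\Delta+|Z_1|/n_0.$$

We bound the four terms of $J$.

- The first is at most $1$ in absolute value.
- By (3), the second equals $L\sqrt{M/\pi}+\sqrt{M/2}\sum_j(Y_j+s_ju_jh_j)$. Its random part has second moment at most $4LM/3$.
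- Since $\mathbb E|Z^{\rm own}|^2\le16t$ and $|w_*|^2\le2$, the third has expected absolute value at most $8\sqrt{LM}$.
- Since $\mathbb E(Z_1^2)\le n_0+t\le2n_0$, inequality (10) bounds the expected absolute value of the fourth by $\sqrt{76LM}$.

It follows that

$$\mathbb E\big|J-L\sqrt{M/\pi}\big|\le20\sqrt{LM},\qquad\mathbb E|Z_1|/n_0\le1/\sqrt{LM}.$$

By Markov's inequality, with probability at least $1-(64+152)/\sqrt L\ge1/2$,

$$J\ge\frac{L\sqrt M}4\qquad\text{and}\qquad\frac{|Z_1|}{n_0}<\frac1{152\sqrt M}.$$

On this event, (10) and $\Delta\sqrt M\le\Delta_0$ give

$$\frac JI\ge\frac1{152\sqrt M}>0,\qquad\bar y<\frac{2J}I. \tag{11}$$

By (9), the option $(0,4)$ has estimated reward $4J/I$. Every option in $\mathcal I$ has estimated reward at most $\bar y+2J/I$, which is strictly smaller. The squared width of $(0,4)$ is $16/I$. The squared width of an option in $\mathcal I$ is at most $1/n+4/I\le16/I$, because $I\le12n$. So linear UCB chooses $(0,4)$ for every $\beta_t\ge0$.

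Thompson sampling replaces $\bar y$ and $J/I$ in (9) by $\bar y+\beta_t\gamma_1/\sqrt n$ and $J/I+\beta_t\gamma_2/\sqrt I$, where $\gamma_1,\gamma_2$ are fresh independent standard Gaussians. With probability $1/4$ we have $\gamma_1\le0\le\gamma_2$. The inequalities (11) are then preserved, and $(0,4)$ is chosen.

In either case each learner has expected regret at least $LM\Delta/8$. Summing over the learners and using (7) proves the claim. ∎

**Proof of Theorem 2, part 2** This is the usual optimism argument [1]. Apply Lemma 4 with $\lambda=1$ and $\delta=1/T$. Since $|\theta|\le1$, with probability at least $1-1/T$,

$$|\varphi^\top(\hat\theta_t-\theta)|\le\beta_t\sqrt{\varphi^\top\bar V_t^{-1}\varphi}\qquad\text{for all }t\text{ and }\varphi.$$

After $m\ge1$ pulls of $(0,4)$, its squared width is at most $1/m$. On the event above, a further pull therefore requires $\Delta\le2\beta_t/\sqrt m$.

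Since $\det\bar V_t\le(1+8DT)^2$, we have $\beta_t^2\le C\log(DT)$. The failure event contributes at most $\Delta$, so each learner has expected regret at most $C\Delta^{-1}\log(DT)$. The senders have zero regret. Taking $D=1$ without communication, and $D\le K$ otherwise, gives the two bounds. ∎
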